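# When Four Planners Suffice: Optimal Traffic Flow with Arbitrary Market Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geffner, Karpas and Tennenholtz showed that competing route planners can sustain optimal traffic in a repeated game on Pigou's network, without resorting to punishments that hurt everyone. They also showed that a planner with a majority share makes this impossible, and conjectured that a large enough planner does so on every network where selfish routing is inefficient. We ask whether the *number* of planners can guarantee optimality, however unequal their shares. We answer this for patient agents on acyclic single-commodity networks with smooth, convex, strictly increasing costs and inefficient selfish routing. On series-parallel networks, a large enough number of planners always suffices, which refutes the conjecture about large planners. If the costs are also affine and the selfish flow uses every edge, four planners suffice, and four cannot be lowered to three. Every other acyclic graph has affine costs of this kind for which a dominant planner rules out optimality, however many competitors it has.

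## 1 Introduction

When fleets of autonomous vehicles make the same trip every day, the companies that route them can share an optimal flow and let their cars take turns on the slow paths. Such an arrangement survives only if breaking it has consequences. Geffner, Karpas and Tennenholtz [6] formalize this with four requirements on the planners' strategies.

1. **Individual rationality:** no group of a planner's cars gains by ignoring its recommendations.
2. **Resilience to competition:** no planner gains by changing its strategy.
3. **Optimality:** after every history, the flow converges to an optimum.
4. **No collective punishments:** no planner chooses a flow that it could improve for all planners at once.

They study Pigou's network, whose top edge costs $1$ and whose bottom edge costs its load $x$. The requirements can be met there if every planner has less than a quarter of the traffic, and cannot be met if some planner has more than half. They conjecture that similar thresholds on the largest share exist in general networks.

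Market shares are hard to control. A city may be able to license several operators without being able to stop one of them from winning most of the customers. This suggests a different question: *is there a number of planners that guarantees (1)–(4) for every division of the traffic?*

In Pigou's network there is not. However, suppose that the top edge costs $1-\eta+\eta x$ for a small $\eta>0$. A planner that sends a fraction $\eta/(1+\eta)$ of its cars along the bottom edge is then indifferent to what the others do, since whatever its cars gain on one edge they lose on the other. With a slightly smaller fraction, it is hurt whenever traffic leaves the bottom edge. The other planners can therefore congest that edge without violating (4). This is cheap to arrange when the first planner is small, so unequal shares need not be an obstacle. In fact, four planners suffice for every $\eta\in(0,1)$, even if one of them routes 99% of the cars.

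In a general network with affine costs, the routing that makes a planner indifferent is the *electrical flow*, with the slopes of the costs as resistances. Three difficulties arise. The planner that carries this flow must itself satisfy (4). The punishment must deter both a tiny group of cars and a near-monopolist, although only total flows are observed. Finally, current can run against the direction of an edge, and cars cannot.

We show that only the last difficulty is essential. Consider acyclic single-commodity networks with smooth, convex, strictly increasing costs, in which selfish routing is inefficient. A sufficient number of planners exists for all such costs exactly when the graph is series-parallel. For affine costs under which the selfish flow uses every edge, four planners suffice on all series-parallel graphs, regardless of their size. As in [6], the required patience may depend on the game and the history. Our impossibility results cover deterministic strategies, and also randomized ones when defecting cars observe the whole past.

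### 1.1 Related Work

The model is due to Geffner, Karpas and Tennenholtz [6]. We also borrow their idea of stacking punishments, and their way of proving impossibility by splitting the cars into small groups. Their punishment is the equilibrium of the one-shot game between planners, whereas ours generally is not. Earlier, La and Anantharam [10] used repetition to sustain optimal routing among users who control their traffic outright. Hoffmann et al. [8] study fair rotations of compliant vehicles through an optimal flow. Other models of competing routing mediators appear in [9, 12, 14]. To our knowledge, none of these works gives a guarantee for (1)–(4) that is independent of the shares.

We verify (4) by showing that each planner minimizes a weighted sum of the planners' costs. Routing games with such objectives are studied by Azad, Altman and El-Azouzi [1]. There the weights describe given preferences, while here we construct them together with the flows.

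The role of series-parallel graphs has classical roots. Duffin [5] characterized them as the networks in which the direction of every current is independent of the resistances, and Milchtaich [11] as those that exclude Braess's paradox. They also appear in the study of altruistic drivers [7]. We use the known monotonicity of their equilibrium flows (see [4]) and the standard series and parallel reductions [13]. Embedding Braess's example [3] in a larger graph does not directly give our impossibility result, because a planner placed on an otherwise useless edge can change what (4) permits.

## 2 Model

### 2.1 Single-Commodity Flow Networks

Throughout, $G=(V,E,s,t)$ is a finite acyclic directed multigraph in which every node and edge lies on an $s$–$t$ path. Let $\mathcal P$ be the set of these paths. The graph is *series-parallel* if it can be built from single edges by series and parallel composition.

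We write flows as vectors of edge loads, so the unit flows are the convex combinations of the path indicators $\mathbf 1_P$. A flow is *positive* if it uses every edge. A *circulation* is a vector in $\mathbb R^E$, with entries of either sign, that is conserved at every node. Since a positive unit flow exists, every circulation is a multiple of a difference of two unit flows.

Each edge has a cost $c_e:[0,1]\to\mathbb R_{\ge0}$. We always assume that $c_e$ is continuously differentiable, convex and strictly increasing. In particular, *affine* costs have the form $a_ex+b_e$ with $a_e>0$ and $b_e\ge0$. We write
$$c(f)=(c_e(f_e))_{e\in E},\qquad c_P(f)=\mathbf 1_P\cdot c(f),\qquad L(f)=\min_{P\in\mathcal P}c_P(f),\qquad C(f)=f\cdot c(f),$$
and let $\mathrm{OPT}$ be the minimum of $C$ over unit flows. We fix $\Lambda$ such that $|c_P(f)-c_P(f')|\le\Lambda\max_e|f_e-f'_e|$ for all $P,f,f'$.

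A *Wardrop flow* uses only shortest paths. For continuous, strictly increasing costs there is exactly one of each value [2]. We denote the unit Wardrop flow by $w$. It is characterized by $(z-w)\cdot c(w)\ge0$ for all unit flows $z$. The network is *inefficient* if $C(w)>\mathrm{OPT}$, and an edge is *idle* if $w_e=0$. If no edge is idle, every edge lies on a shortest path, and hence all paths have the same cost.

### 2.2 Routing Games with Multiple Planners

There are $n$ planners with shares $0<\alpha_1\le\dots\le\alpha_n$ that sum to $1$. The cars of each planner are indexed by $[0,1)$. At every stage the planners simultaneously recommend paths to their cars, and then observe the total flow. A planner's strategy depends on its own earlier recommendations and on the earlier total flows. Planners that randomize do so independently.

In a *defection*, a set $S$ of positive measure among one planner's cars chooses its own paths. It may use its current recommendations and the whole past. This is more information than in [6], but it makes no difference against deterministic strategies. The cost of a set of cars, or of a planner, is the average cost of the cars concerned. Stage $k$ has weight $\lambda^k$, where $\lambda\in(0,1)$.

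### 2.3 Desiderata

The requirements of [6], with lower cost being better, are as follows.

1. **Individual rationality:** for every history and defection there is $\lambda_0<1$ such that, for all $\lambda>\lambda_0$, the defection does not lower the defectors' expected discounted cost.
2. **Resilience to competition:** the same holds for every change of strategy by one planner.
3. **Optimality:** after every history, the expected total stage cost tends to $\mathrm{OPT}$.
4. **No collective punishments:** for every history and later stage, no planner has another strategy that improves the vector of the planners' expected costs at that stage.

Condition (4) has two readings. The *weak* form excludes changes that strictly help every planner. The *strong* form excludes all changes that help some planner and hurt none. The formal definition in [6] corresponds to the weak form. The impossibility argument there uses the strong form, since a planner confined to a constant-cost edge cannot be helped by the others.

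Our theorems hold under both readings. We call a game **sustainable** if some deterministic strategy profile satisfies (1), (2), (3) and the strong form of (4). We call it **blocked** if no strategy profile satisfies even (1) and the weak form of (4).

### 2.4 One-Shot Profiles

A *one-shot profile* $\vec f=(f_1,\dots,f_n)$ consists of one unit flow per planner. Its total flow is $f=\sum_i\alpha_if_i$, and planner $i$ has cost $C_i(\vec f)=f_i\cdot c(f)$. Thus $C=\sum_i\alpha_iC_i$.

The profile is *defensible* if no planner, by changing its own flow (possibly at random), can lower one planner's expected cost without raising another's. We also define
$$M_i(\vec f)=\min\bigl\{z\cdot c\bigl(f+\mu(z-f_i)\bigr):\ 0\le\mu\le\alpha_i,\ z\text{ a unit flow}\bigr\}.$$
This is the lowest cost that a representative sample of $i$'s cars, of any mass $\mu$, can obtain by rerouting. It is continuous in $\vec f$.

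The next two propositions reduce the repeated game to one-shot questions. They adapt arguments of [6] and are proved in Appendix A.

**Proposition 1.** *Suppose that $\vec f$ is defensible, that the total flow of $\vec o$ is optimal, and that $C_i(\vec o)<M_i(\vec f)$ for all $i$. Then the game is sustainable.*

**Proposition 2.** *Let the costs be affine and let $\beta>0$. Suppose that in every one-shot profile with $L(f)\ge\mathrm{OPT}-\beta$, some planner can strictly lower all planners' costs by changing its own flow. Then the game is blocked.*

## 3 Main Results

Recall that graphs are acyclic and that costs are continuously differentiable, convex and strictly increasing. Our first result says that on series-parallel networks it is enough to count the planners.

**Theorem 1.** *For every inefficient series-parallel network there is an $N$ such that every game with at least $N$ planners is sustainable, whatever their shares.*

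For affine costs without idle edges, the number does not depend on the network.

**Theorem 2.** *On every inefficient series-parallel network with affine costs and no idle edges, every game with at least four planners is sustainable, whatever their shares. There is such a network, with two edges, on which the game with three equal planners is blocked.*

The assumption on idle edges is needed. Appendix B shows that a single idle edge can make the required number arbitrarily large. The assumption on the graph is needed as well.

**Theorem 3.** *Suppose that $G$ is not series-parallel. Then there are affine costs that make $G$ inefficient with no idle edges, and a threshold $\bar\alpha<1$, such that every game in which some share exceeds $\bar\alpha$ is blocked.*

Together, the theorems answer our question.

**Corollary 1.** *The following properties of $G$ are equivalent.*

- *(a) $G$ is series-parallel.*
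- *(b) For all costs that make $G$ inefficient, there is an $N$ such that all games with at least $N$ planners are sustainable.*
- *(c) For all affine costs that make $G$ inefficient with no idle edges, all games with at least four planners are sustainable.*

*Proof.* Theorems 1 and 2 show that (a) implies (b) and (c). If (a) fails, Theorem 3 gives one network with a blocked game for every $n$, so (b) and (c) fail. ∎

Part (c) of Conjecture 1 in [6] asserts that every inefficient network has a threshold below $1$ such that no game with a larger share satisfies (1), (2) and (4).

**Corollary 2.** *This assertion fails on every inefficient series-parallel network with costs as in Section 2.1. In particular, on two parallel edges with costs $x$ and $1-\eta+\eta x$, where $0<\eta<1$, all games with at least four planners are sustainable.*

*Proof.* Theorem 1 allows $\alpha_n$ to be arbitrarily close to $1$. In the example, the first edge carries $1/(1+\eta)$ in the Wardrop flow and $1/2$ in the optimum, so Theorem 2 applies. ∎

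Thus the majority threshold of [6] depends on Pigou's top edge having exactly zero slope.

## 4 Proof of Theorem 1

We begin with a standard property of series-parallel graphs (compare [4, 5]).

**Proposition 3.** *Let $G$ be series-parallel, with continuous, strictly increasing costs that need not be convex. Let $u$ and $v$ be Wardrop flows, where $v$ has the larger value. Then $L(u)<L(v)$, and $u_e<v_e$ whenever $v_e>0$. If all costs vanish at $0$, then $v$ is positive.*

*Proof.* We use induction on $G$. The claims are clear for one edge. Wardrop flows restrict to Wardrop flows on the two parts of a composition, which settles the series case.

In a parallel composition, some part $H$ carries more under $v$ than under $u$. Writing $L_H$ for the shortest path cost within $H$, we get $L(u)\le L_H(u)<L_H(v)=L(v)$. If a part used by $v$ carried at least as much under $u$, induction or uniqueness would give $L(u)\ge L(v)$. So every part used by $v$ carries strictly less under $u$, and induction applies to it.

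If all costs vanish at $0$, an empty part would be cheaper than a used one. Hence $v$ uses both parts, and induction applies again. ∎

Now let $n\ge3$ and $\varepsilon=\alpha_1+\alpha_2$. In the punishment profile, planners $3,\dots,n$ play $w$. Planners 1 and 2 play a common flow $y$, chosen to make the profile defensible.

### 4.1 Making the Punishment Defensible

For $\theta\ge0$, define auxiliary edge costs on $[0,1]$ by
$$h^\theta_e(\xi)=\xi\,c_e'(x)+\theta\bigl(c_e(x)+x\,c_e'(x)\bigr),\qquad\text{where }x=(1-\varepsilon)w_e+\varepsilon\xi .$$
These are continuous and strictly increasing, because $c'_e$ is nondecreasing and is positive on $(0,1]$. Let $y^\theta$ be their unit Wardrop flow.

Since $h_e^0(0)=0$, Proposition 3 shows that $y^0$ is positive. As $\theta\to0$, every limit point of $y^\theta$ is a Wardrop flow for $h^0$, so $y^\theta\to y^0$. Fix $\theta>0$ such that $y=y^\theta$ is positive. Then all paths have the same length under $h^\theta(y)$.

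Let $\vec f=(y,y,w,\dots,w)$. Given a planner $i$, choose $j\in\{1,2\}$ with $j\neq i$. As a function of $i$'s flow, $C_j+\theta C$ is convex, and its gradient at $\vec f$ is $\alpha_ih^\theta(y)$. The gradient has the same sum on every path, so $f_i$ minimizes this function. Every planner's cost has positive weight in $C_j+\theta C$. Hence $\vec f$ is defensible.

### 4.2 Deterring Defections

For a unit flow $z$ and $\mu\in[0,1]$, put $x=\mu z+(1-\mu)w$ and
$$D=(z-w)\cdot c(x)=(z-w)\cdot c(w)+\sum_e(z_e-w_e)\bigl(c_e(x_e)-c_e(w_e)\bigr).$$
All terms on the right are nonnegative, and $D=0$ forces $x=w$. Since $w$ is not optimal, $C(x)-\mathrm{OPT}+D$ is always positive. By compactness it is at least some $\kappa>0$ that depends only on the network. Therefore
$$z\cdot c(x)=C(x)+(1-\mu)D\ge\mathrm{OPT}+(1-\mu)\kappa .$$

For $\mu\le\alpha_i$, the flow $f+\mu(z-f_i)$ differs from $x$ by $\varepsilon(y-w)$ if $i\ge3$, and by $(\varepsilon-\mu)(y-w)$ if $i\le2$. Moreover, $\varepsilon\le2(1-\alpha_n)/(n-1)$, since planners 1 and 2 are the smallest. It follows that
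$$M_i(\vec f)\ge\mathrm{OPT}+(1-\alpha_n)\Bigl(\kappa-\frac{2\Lambda}{n-1}\Bigr).$$
If $n>1+2\Lambda/\kappa$, Proposition 1 applies with every $o_i$ equal to the optimal flow. ∎

## 5 Proof of Theorem 2

For affine costs, put $\langle x,y\rangle=\sum_ea_ex_ey_e$, with norm $\|\cdot\|$. Suppose that no edge is idle, and let $q$ be a unit flow, possibly with negative entries, that is orthogonal to all circulations. This is the electrical flow. Write
$$\hat z=z-q,\qquad d=w-q,\qquad o=\tfrac12(w+q).$$
All paths cost $L(w)$ under $w$. Hence, for all unit flows $z$ and $f$,
$$z\cdot c(f)=L(w)+\langle\hat z,f-w\rangle,\qquad C(f)=L(w)-\tfrac14\|d\|^2+\|f-o\|^2. \tag{5.1}$$

On a series-parallel graph we may take for $q$ the unit Wardrop flow of the costs $a_ex$. It is positive by Proposition 3, so $\sum_{e\in P}a_eq_e$ is the same for all paths, which gives the orthogonality. Then $o$ is a flow, so it is the optimum, and inefficiency means that $d\ne0$.

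### 5.1 The Punishment

Let $n\ge4$, $\varepsilon=\alpha_1+\alpha_2$ and $m=1-\varepsilon$. Note that $m\ge2\alpha_2$ and $m\ge\frac12$. Let $p$ be the unit flow for which $mp$ is the Wardrop flow of value $m$, and define $g$ by
$$w=mp+\varepsilon g .$$
By Proposition 3, $g$ is a positive unit flow. We consider the profile
$$\vec f=(q,\;g,\;p,\dots,p),\qquad\text{for which}\qquad f-w=-\alpha_1\hat g .$$
Intuitively, planner 1 carries the electrical flow, so no other planner can help it. Planner 2 is placed so that planner 1 cannot help itself without hurting planner 2.

Since $mp$ is a Wardrop flow and $c_e(mp_e)=c_e(w_e)-\varepsilon a_eg_e$, we have
$$\langle z-p,\hat g\rangle\le0\quad\text{for every unit flow }z. \tag{5.2}$$
Set $X=\|\hat p\|^2$, $Y=\langle\hat p,\hat g\rangle$ and $W=\|\hat g\|^2$. Taking $z=w$ in (5.2) and using $w-p=\varepsilon(g-p)$ gives $W\le Y$.

We claim that $p\ne g$. Otherwise $p=g=w$ and $\hat g=d$. Since $w$ is positive, $w+\delta d$ is a unit flow for small $\delta>0$, and it would violate (5.2). Thus
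$$X-2Y+W=\|p-g\|^2>0,\qquad\text{and so}\qquad X>Y\ge W\ge0. \tag{5.3}$$

### 5.2 Dividing the Optimal Flow

By (5.1), a sample of mass $\mu$ from planner $i$ that switches to $z$ pays $L(w)$ minus
$$\langle\hat z,\ \alpha_1\hat g+\mu\hat f_i\rangle-\mu\|\hat z\|^2 .$$
This saving is affine in $\mu$, so it suffices to bound it at the endpoints. At $\mu=0$ it is at most $\alpha_1Y$, by (5.2). At $\mu=\alpha_i$ it is at most $\|\alpha_1\hat g+\alpha_i\hat f_i\|^2/(4\alpha_i)$, by completing the square. We obtain $M_i(\vec f)\ge L(w)-R_i$, where
$$R_1=\alpha_1Y,\qquad R_2=\alpha_2Y,\qquad R_i=\frac{\|\alpha_1\hat g+\alpha_i\hat p\|^2}{4\alpha_i}\quad(i\ge3).$$
For $i\le2$ this uses $W\le Y$ and $\varepsilon\le2\alpha_2$. For $i\ge3$ it uses $\|x+y\|^2\ge4\langle x,y\rangle$, which gives $R_i\ge\alpha_1Y$.

**Proposition 4.** *We have $\sum_i\alpha_iR_i<\frac14\|d\|^2$, and $R_i<\frac12\|d\|^2$ for every $i$.*

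*Proof.* Since $d=m\hat p+\varepsilon\hat g$, we have $\|d\|^2=m^2X+2m\varepsilon Y+\varepsilon^2W$. Therefore $\|d\|^2-4\sum_i\alpha_iR_i$ equals
$$\Bigl(m^2-\sum_{i\ge3}\alpha_i^2\Bigr)X+\bigl(2m\alpha_2-4\alpha_2^2-4\alpha_1^2\bigr)Y+\bigl(\varepsilon^2-(n-2)\alpha_1^2\bigr)W .$$
The first coefficient is at least $(n-2)(n-3)\alpha_1^2\ge(n-2)\alpha_1^2$. The second is at least $-4\alpha_1^2$, and the third is at least $(6-n)\alpha_1^2$. So the expression is at least
$$\alpha_1^2\bigl[(n-4)(X-W)+2(X-2Y+W)\bigr],$$
which is positive by (5.3).

For the second claim, $m\ge\frac12$ gives $\frac12\|d\|^2\ge\frac14(mX+2\varepsilon Y)$. This exceeds $\alpha_2Y$, and hence $R_1$ and $R_2$, because $m\ge2\alpha_2$ and $X>Y$. For $i\ge3$, it exceeds $\frac14(\alpha_iX+3\alpha_1Y)\ge R_i$, because $\alpha_i<m$. ∎

By Proposition 4, we can choose numbers $\theta_i$ with
$$\frac{2R_i}{\|d\|^2}<\theta_i\le1\qquad\text{and}\qquad\sum_i\alpha_i\theta_i=\tfrac12 .$$
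Give planner $i$ the unit flow $o_i=\theta_iw+(1-\theta_i)q$. The total flow is the optimum $o$, and (5.1) yields
$$C_i(\vec o)=L(w)-\tfrac12\theta_i\|d\|^2<L(w)-R_i\le M_i(\vec f). \tag{5.4}$$

### 5.3 Making the Punishment Defensible

Indifference of planner 1 is not enough for the strong form of (4), so we perturb the profile. For $\eta>0$, let $y=-\eta(d-2\alpha_1\hat g)$, and replace the first two flows by
$$f_1=q+y,\qquad f_2=g-\frac{2\alpha_1}{\varepsilon}\,y .$$
For small $\eta$ these are unit flows, because $q$ and $g$ are positive. The strict inequalities $C_i(\vec o)<M_i(\vec f)$ from (5.4) persist by continuity. We now have
$$f-w=-\alpha_1\hat g-\rho y,\qquad\text{where }\rho=\alpha_1(\alpha_2-\alpha_1)/\varepsilon\ge0 .$$

We compute gradients from (5.1), in the space of circulations with the inner product $\langle\cdot,\cdot\rangle$. The gradient of $C_1+C_2$ with respect to $f_1$ is
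$$f-w+\alpha_1(\hat f_1+\hat f_2)=-\rho y+\alpha_1\Bigl(1-\frac{2\alpha_1}{\varepsilon}\Bigr)y=0 .$$
Since $C_1+C_2$ is strictly convex in $f_1$, any change by planner 1 hurts planner 1 or planner 2.

For $i\ne1$, let $K=1/\eta+2\rho>0$. The gradient of the convex function $C+KC_1$ with respect to $f_i$ is
$$\alpha_i\bigl(2(f-w)+d+Ky\bigr)=\alpha_i\bigl(d-2\alpha_1\hat g+y/\eta\bigr)=0 .$$
Thus planner $i$ minimizes a sum in which every planner's cost has positive weight. The profile is defensible, and the game is sustainable by Proposition 1.

### 5.4 Three Planners Are Not Enough

Take two parallel edges with costs $10x$ and $9+x$, and let $F$ be the load on the first. The total cost is $11F^2-11F+10$. So the optimum has $F=\frac12$ and $\mathrm{OPT}=7.25$, while the Wardrop flow has $F=\frac{10}{11}$.

Consider three equal planners and a profile with $L(f)\ge7.1$, so that $F\ge0.71$. Let $x_j$ be the mass that planner $j$ sends along the first edge. Then $x_j\ge F-\frac23>\frac1{33}$ for every $j$.

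Choose $i$ with $x_i\ge F/3$, and let $i$ move a small mass to the second edge. For $j\ne i$, the cost $\alpha_jC_j$ changes at rate $\frac13-11x_j<0$. For $i$ itself, the rate is
$$10-11F+\tfrac13-11x_i\le\tfrac13(31-44F)<0 .$$
By Proposition 2, the game is blocked. ∎

## 6 Proof of Theorem 3

We choose costs for which the electrical flow runs slightly backwards through one part of the graph. We then show that every flow bad enough to serve as a punishment can be improved on all paths at once. For a function $\pi$ on the nodes and an edge $e=(u,v)$, write $\Delta_e\pi=\pi(v)-\pi(u)$.

**Proposition 5.** *If $G$ is not series-parallel, there are a nonempty set $B\subset E$, a unit flow $q^0$ and a function $\varphi:V\to\mathbb R$ such that $q^0_e$ and $\Delta_e\varphi$ are both zero on $B$ and both positive outside $B$.*

*Proof.* Merge parallel edges, and suppress nodes with one incoming and one outgoing edge, for as long as possible. Each edge of the reduced graph represents a series-parallel subgraph of $G$, so more than one edge remains. The reduced graph is not a path, and so it has a node of in-degree at least two.

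Let $v$ be the first such node in a topological order, and let $u$ be its last in-neighbor. There are no parallel edges, so $u\ne s$. Thus $u$ has in-degree one, and hence out-degree at least two. The edge $(u,v)$ is the only $u$–$v$ path, since any other would enter $v$ from an in-neighbor later than $u$.

Let $B$ be the subgraph of $G$ represented by $(u,v)$. If we delete its edges and inner nodes, every node other than $t$ keeps an outgoing edge, and every node other than $s$ keeps an incoming edge. Every remaining edge therefore lies on an $s$–$t$ path that avoids $B$. Averaging these paths gives $q^0$.

No $u$–$v$ path avoids $B$, so contracting $B$ to a point leaves an acyclic graph. A topological numbering of that graph gives $\varphi$. ∎

### 6.1 The Costs

Fix a positive unit flow $p$ and a topological numbering $\psi$ of $G$. For small $\tau>0$, let
$$q=q^0-\tau^2(p-q^0),\qquad w=q^0+\tau(p-q^0),\qquad a_e=\frac{\Delta_e(\varphi-\tau^2\psi)}{q_e}.$$
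On $B$ we have $q_e=-\tau^2p_e<0$ and $a_e=\Delta_e\psi/p_e$. Outside $B$, both $q_e$ and $a_e$ have positive limits as $\tau\to0$. So the slopes are positive and stay bounded away from $0$ and $\infty$.

Put $b_e=K\Delta_e\psi-a_ew_e$, with $K$ large enough that all $b_e\ge0$. All paths have the same cost under $w$, so $w$ is the Wardrop flow. No edge is idle, since $w_e\ge\tau p_e$.

The numbers $a_eq_e$ are potential differences, so $q$ is orthogonal to all circulations and (5.1) applies. Here $d=(\tau+\tau^2)(p-q^0)\neq0$, and $o$ is a convex combination of $q^0$ and $p$. Hence the network is inefficient, with $\mathrm{OPT}=L(w)-\frac14\|d\|^2$.

**Proposition 6.** *For small enough $\tau$, the following holds. For every unit flow $x$ with $L(x)\ge\mathrm{OPT}$, there is a unit flow $z$ with $C(z)<C(x)$ and $c_P(z)<c_P(x)$ for all $P\in\mathcal P$.*

*Proof.* All implicit constants are independent of $\tau$ and $x$. Let $\delta=x-w$, and let $\pi(v)$ be the length of a shortest $s$–$v$ path under the lengths $a_e\delta_e$. Then
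$$\pi(t)=L(x)-L(w)\ge-\tfrac14\|d\|^2 .$$
The reduced lengths $\ell_e=a_e\delta_e-\Delta_e\pi$ are nonnegative and $O(1)$. From $0=\langle q,\delta\rangle=\sum_eq_e\ell_e+\pi(t)$ we get
$$\sum_{e\notin B}q_e\ell_e\le\tfrac14\|d\|^2+\tau^2\sum_{e\in B}p_e\ell_e=O(\tau^2).$$
Thus $\ell_e=O(\tau^2)$ outside $B$.

Define $\chi_e=\ell_e/a_e+\tau^2$ on $B$ and $\chi_e=0$ elsewhere. Let $\zeta$ be the orthogonal projection of $\chi$ onto the circulations. The projection of $(\ell_e/a_e)_e$ is $\delta$, because $(\Delta_e\pi/a_e)_e$ is orthogonal to all circulations. Therefore $\|\zeta-\delta\|=O(\tau^2)$. Set $z=x-\zeta$. Then $\|z-w\|=O(\tau^2)$, and since $w_e\ge\tau p_e$, the vector $z$ is a unit flow for small $\tau$.

For every path $P$, the vector $\mathbf 1_P-q$ is a circulation that is positive on $B$. Hence
$$c_P(x)-c_P(z)=\langle\mathbf 1_P-q,\zeta\rangle=\langle\mathbf 1_P-q,\chi\rangle>0 .$$
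In particular, $\zeta\ne0$. Since $d_e\ge\tau p_e$ on $B$, there is a constant $\kappa>0$ with $\langle d,\zeta\rangle=\langle d,\chi\rangle\ge\kappa\tau\|\chi\|\ge\kappa\tau\|\zeta\|$. By (5.1),
$$C(x)-C(z)=\|\zeta\|^2+\langle d,\zeta\rangle+2\langle z-w,\zeta\rangle\ge\bigl(\kappa\tau-O(\tau^2)\bigr)\|\zeta\|>0. \qquad ∎$$

### 6.2 The Dominant Planner

Fix such a $\tau$. The function
$$\Phi(x)=\max_z\ \min\Bigl\{C(x)-C(z),\ \min_P\bigl(c_P(x)-c_P(z)\bigr)\Bigr\}$$
is continuous on the unit flows, and it is positive wherever $L(x)\ge\mathrm{OPT}$. By compactness, there is $\beta>0$ such that $\Phi(x)\ge\beta$ whenever $L(x)\ge\mathrm{OPT}-\beta$.

Take a profile with $L(f)\ge\mathrm{OPT}-\beta$, and let planner $n$ switch to a flow $z$ that attains $\Phi(f)$. The new total flow is within $1-\alpha_n$ of $z$ on every edge. So the cost of every path falls by at least $\beta-\Lambda(1-\alpha_n)$, and the same is true for every planner other than $n$. The cost of planner $n$ changes from $C(f)+O(1-\alpha_n)$ to $C(z)+O(1-\alpha_n)$.

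The constants depend only on the network. Hence all planners strictly gain once $\alpha_n$ exceeds some $\bar\alpha<1$, and Proposition 2 shows that the game is blocked. ∎

## 7 Discussion

With smooth, convex, strictly increasing costs, the graph determines whether enough competitors can always offset a dominant planner. On inefficient series-parallel networks they can, and for affine costs without idle edges three competitors are enough. On every other acyclic graph there are costs for which no number of competitors is enough.

The proofs also show how permissive condition (4) is. A large planner may congest the network because relieving it would cause a slight loss to a small competitor, and the weights that justify this can be very unequal. A designer who finds such punishments implausible needs a stronger condition, for instance a bound on the ratios between these weights. The sensitivity of the majority threshold of [6] to a tiny slope suggests that such conditions deserve study.

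The constant four relies on the quadratic structure of affine costs. We leave the following open.

**Question 1.** *For each degree $D$, is there an $N(D)$ such that $N(D)$ or more planners, with arbitrary shares, suffice on every inefficient series-parallel network without idle edges whose costs are nonconstant polynomials of degree at most $D$ with nonnegative coefficients?*

## Appendix A: Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Choose $\gamma>0$ with $C_i(\vec o)+3\gamma\le M_i(\vec f)$ for all $i$, and let $\bar c$ bound all path costs. Fix path decompositions $o_i(P)$ and $f_i(P)$. We divide time into blocks of $T$ stages, each of which is normal or punishing.

**Normal blocks.** Planner $i$ divides $[0,1)$ into intervals of lengths $o_i(P)$. At the $k$-th stage of the block, car $\omega$ receives the path whose interval contains $\omega+k/T$ modulo $1$. The number of stages that a car spends on $P$ is within $1$ of $To_i(P)$. So for large $T$, every set $S$ of $i$'s cars has block average $v(S)\le C_i(\vec o)+\gamma$ when everyone complies.

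**Punishing blocks.** A defecting set need not be a representative sample, so we mix the cars. By repeatedly subdividing $[0,1)$, planner $i$ fixes $T$ piecewise constant assignments that are independent as random variables on $[0,1)$, each with law $f_i$. Let $A_{k,P}$ be the set of cars assigned to $P$ at the $k$-th stage.

For fixed $P$, the functions $\mathbf 1_{A_{k,P}}-f_i(P)$ are orthogonal and have norm at most $1$. By Bessel's inequality, the errors $r_{k,P}=|S\cap A_{k,P}|-|S|f_i(P)$ satisfy $\sum_kr_{k,P}^2\le1$. Hence $\sum_k|r_{k,P}|\le\sqrt T$.

If $S$ routes itself according to a unit flow $z$ at stage $k$, the total flow is within $\sum_P|r_{k,P}|$ of $f+\alpha_i|S|(z-f_i)$ on every edge. So, whatever $S$ does, its block average is at least $M_i(\vec f)-\Lambda|\mathcal P|/\sqrt T$. We fix $T$ so large that this is at least $v(S)+\gamma$ for all $i$ and $S$.

**The strategy.** Fix an integer $J\ge4\bar c/\gamma$. A stage is *flagged* if the observed edge loads differ from the prescribed ones. The planners keep a counter, initially zero, and each flagged stage adds $J$ to it. If the counter is positive at the start of a block, it is reduced by one and the block is punishing. Otherwise the block is normal. This rule uses only total flows.

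**Conditions (3) and (4).** After any history, compliance empties the counter, which gives (3). For (4), fix a history and a later stage. If the stage is normal under compliance, its total cost is optimal, so no planner can gain unless another loses. If it is punishing, it remains so after any deviation, since deviations can only raise the counter. Defensibility of $\vec f$ then applies.

**Conditions (1) and (2).** The other planners react only to total flows, so we may treat a deviating planner as the defecting set $S=[0,1)$. Fix a history, with counter $Q$, and compare any realized defection with compliance. Let $\Delta_k$ be the undiscounted cost of $S$ up to stage $k$ under the defection, minus the same quantity under compliance.

Call a block *extra* if it is punishing only under the defection. Each extra block increases $\Delta$ by at least $\gamma T$. In all other blocks, both plays prescribe the same routes. There a flagged stage decreases $\Delta$ by at most $\bar c$. An unflagged stage leaves $\Delta$ unchanged, because both the total edge loads and those of $S$ are as prescribed.

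If no stage is flagged, $S$ gains nothing. Otherwise, let $k_0$ be the first flagged stage. The first extra block begins at most $(Q+1)T$ stages later. If $r$ stages are flagged before it, then $1\le r\le(Q+1)T$, and the next $rJ$ blocks are extra. At their end,
$$\Delta\ge rJ\gamma T-r\bar c\ge3T\bar c .$$
From then on, a normal block with a flag decreases $\Delta$ by at most $T\bar c$, and it is followed by at least $J$ extra blocks that make up this amount. So $\Delta$ stays at least $2T\bar c$ at the ends of blocks, and at least $T\bar c$ at all stages.

Put $H=(Q+1)T(1+JT)$. We have shown that $\Delta_k=0$ for $k<k_0$ and that $\Delta_k\ge T\bar c$ for $k\ge k_0+H$. In between, $\Delta_k\ge-H\bar c$. By summation by parts, the discounted cost difference is
$$(1-\lambda)\sum_k\lambda^k\Delta_k\ \ge\ \lambda^{k_0}\,\bar c\,\bigl(T\lambda^H-H(1-\lambda^H)\bigr).$$
This is positive for all $\lambda$ above a threshold that does not depend on the defection. Taking expectations covers randomized deviations. ∎

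### A.2 Proof of Proposition 2

Suppose that a strategy profile satisfies the weak form of (4), and fix a history. The flows recommended at the next stage are independent. Since costs are affine, the expected cost of planner $j$ is its cost at the mean profile plus $\alpha_j\sum_ea_e\operatorname{Var}(f_{j,e})$.

If planner $i$ switches to a deterministic flow, its own variance term disappears and the others are unchanged. So a change that strictly helps everyone at the mean profile also does so in expectation. By the hypothesis, the mean total flow $\bar f$ must satisfy $L(\bar f)<\mathrm{OPT}-\beta$ at every history.

Partition each planner's cars into finitely many groups, each of mass at most $\beta/(2\sum_ea_e)$. A group that alone defects, always to a shortest path for the current $\bar f$, has expected cost at most $\mathrm{OPT}-\beta/2$ at every stage.

If (1) held, then for $\lambda$ close to $1$ every group would have discounted average cost at most $\mathrm{OPT}-\beta/2$ under compliance. This is impossible, because the mass-weighted average of the groups' costs is at least $\mathrm{OPT}$ at every stage. ∎

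## Appendix B: The Effect of an Idle Edge

**Proposition 7.** *For every $n\ge4$, there is an inefficient network of three parallel edges with affine costs on which the game with $n$ equal planners is blocked. One edge is used by neither the Wardrop flow nor the optimum, and deleting it makes every game with at least four planners sustainable.*

*Proof.* Give the edges the costs $3n+x$, $Kx$ and $3n+2+x$, where $K=2n(3n+2)^2$. If the third edge carried flow, the first would have both lower cost and lower marginal cost. So neither the Wardrop flow nor the optimum uses it. The Wardrop flow uses the first two edges, with equal costs but different marginal costs, and so it is not optimal. Theorem 2 therefore applies once the third edge is deleted.

For a unit flow with loads $(x_1,x_2,x_3)$, we have $x_1(3n+x_1)\ge(3n+1)x_1-x_2-x_3$. Hence
$$C(x)\ge3n+1-(3n+2)x_2+Kx_2^2\ge3n+1-\frac1{8n}.$$

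Consider a profile with $L(f)\ge\mathrm{OPT}-\frac1{8n}$. Every edge costs at least $3n+1-\frac1{4n}$, so the last two edges together carry at most $\frac1{4n}$. Let $x_{je}$ be the mass of planner $j$ on edge $e$. Then $x_{j1}\ge\frac3{4n}$ and $x_{j3}\le\frac1{4n}$ for all $j$. The second edge costs at least $3n$, so some planner $i$ has $Kx_{i2}\ge3$.

Let $i$ move equal small masses from each of the first two edges to the third. For $j\ne i$, the cost $\alpha_jC_j$ changes at rate
$$2x_{j3}-x_{j1}-Kx_{j2}<0 .$$
For $i$, the rate is the same expression, which is now below $-3$, plus twice the cost of the third edge minus the costs of the other two. This additional term is at most $2+\frac1n$. So all planners strictly gain, and Proposition 2 shows that the game is blocked. ∎
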